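# The Price of Ignoring Node Ages in a Gossiping Network with Several Caches and an Energy Harvesting Sensor

Claude

*Autonomous unpublished manuscript*

**Abstract.** An energy harvesting sensor supplies $m$ cache-enabled aggregators, which answer the requests of $K$ gossiping nodes. For one aggregator and a ring, Delfani and Pappas showed that the average Version Age of Information (AoI) can be minimized without knowing the ages of the nodes. We determine how much of this property survives for $m\ge2$. The topology is arbitrary, requests and gossip are i.i.d. across slots, and ages are not capped. Ignoring the node ages multiplies the optimal average Version AoI by at most $2$, and a ring with two nodes and two aggregators shows that this constant is best possible. For the Version AoI of the stalest node, nothing is lost with one aggregator, but the worst-case factor is exponential in $m$. It lies between $\binom{m}{\lfloor m/2\rfloor}$ and $2^{m-1}+1$. In the large-battery limit, it lies between $\binom{m}{\lfloor m/2\rfloor}$ and $\binom{m}{\lfloor m/2\rfloor}+3m$.

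## I. Introduction

Version AoI counts the source changes that a receiver has not yet learned [2]. An energy harvesting (EH) sensor cannot keep this count low by answering every request itself. Caching and gossiping help, because they let one measurement serve many nodes. However, gossip also changes the ages of the nodes without the controller's involvement. Tracking these ages requires feedback from the whole network.

Delfani and Pappas [1] found a setting in which this feedback is unnecessary. In their system, one aggregator answers each request from a gossiping ring with either a cached or a fresh update. Their Theorem 1 states that the optimal decision depends on the battery and on the age of the cache, but not on the ages of the nodes.

We ask how far that theorem extends when the sensor supplies several aggregators. A node may then have obtained, through gossip, a version that its own aggregator lacks, and a controller that knows this can save energy. We measure the benefit by the ratio between the optimal costs without and with knowledge of the node ages. The answer depends sharply on whether the cost is the average age or the largest age in the network.

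### A. Related Works

The relevant studies fall into two groups: *freshness in gossiping networks* and *adaptivity gaps*.

In the first group, [2] and [3] evaluate Version AoI under fixed update rates, with several cluster heads in [3]. The closest work is [1], which controls a single cache. For a line of relays, [4] shows that the age at the destination is the age at the first node plus a term that does not depend on the policy. Hasan and Arafa [5], [6] study a transmitter that observes the ages of its gossiping receivers and chooses whom to serve. They obtain threshold policies that use these ages. To our knowledge, the loss from not observing the node ages has not been bounded for several caches.

In the second group, adaptive and non-adaptive strategies are compared in finite stochastic problems. Gupta, Nagarajan, and Singla [7] obtain a non-adaptive strategy by running an adaptive one on simulated observations. Bradac, Singla, and Zuzic [8] use this idea to prove a tight gap of $2$ for maximizing a monotone submodular function. We borrow the simulation idea. Their guarantee concerns a reward and does not bound a delay. Indeed, covering problems with a minimization objective can have large gaps [9]. Gaps for the number of nodes reached by a cascade are studied in [10], [11]. We also use the monotonicity of mean remaining spreading times, as in Aldous [12].

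### B. Contributions

For the model of Section II, we prove the following.

- For the average Version AoI, ignoring the node ages costs a factor of at most $2$, for every topology, battery size, and number of aggregators. The constant is approached on a two-node ring with two aggregators. Hence Theorem 1 of [1] does not extend to two caches.
- For the stalest node, the factor is $1$ when $m=1$ and at most $\min\{K,2^{m-1}+1\}$ in general. We construct systems in which it approaches $\binom{m}{\lfloor m/2\rfloor}$, and systems with $K\ge4$ nodes in which it approaches $K-1$ or more.
- In the large-battery limit, the factor for the stalest node is at most $\binom{m}{\lfloor m/2\rfloor}+3m$. The construction is therefore asymptotically exact in that limit.

## II. System Model and Problem Formulation

Time is slotted. The aggregators and nodes are called *devices*. Four mutually independent i.i.d. processes drive the system.

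- **Source:** the source changes in slot $t$, written $z(t)=1$, with probability $p\in(0,1]$.
- **Energy:** one unit arrives, written $e(t)=1$, with probability $\beta\in(0,1)$.
- **Requests:** each slot has at most one request. It is $(j,k)$, meaning that node $k$ asks aggregator $j$, with probability $q_{jk}$. We assume $\sum_jq_{jk}>0$ for every $k$.
- **Gossip:** the link from node $l$ to node $k$ is active with probability $\lambda_{lk}\in[0,1]$, independently of the other links.

A *network* is a choice of $(q_{jk})$ and $(\lambda_{lk})$. A *system* also specifies $p$, $\beta$, and a finite battery size $B\ge1$.

When a request arrives and the battery is not empty, the controller may let the addressed aggregator *fetch* a fresh update. We write $a(t)=1$ for a fetch. The battery follows

$$b(t+1)=\min\{B,\ b(t)-a(t)+e(t)\}.$$

Let $\Gamma_j(t)$ and $\Delta_k(t)$ be the Version AoI of aggregator $j$ and of node $k$. Put $\Gamma_j^+(t)=0$ if $j$ fetches in slot $t$, and $\Gamma_j^+(t)=\Gamma_j(t)$ otherwise. Then $\Gamma_j(t+1)=\Gamma_j^+(t)+z(t)$. The age $\Delta_k(t+1)$ equals $z(t)$ plus the smallest of the following:

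- $\Delta_k(t)$;
- $\Delta_l(t)$, for each active link from $l$ to $k$;
- $\Gamma_j^+(t)$, if the request is $(j,k)$.

Initially all ages are zero and the battery is full. For $m=1$ and a ring, this is the model of [1, Appendix E] without the cap on the ages.

### A. Policies and Costs

An *aware* policy may use the entire past, the current request, and private randomness. A *blind* policy may use all of this except the gossip outcomes and the node ages. In particular, every function of the battery, the cache ages, and the request is a blind policy.

The battery, the ages, and the request form the state of a Markov decision process. An aware policy can thus be replaced, at equal cost, by one that draws its action from its conditional law given the current state and time. Its only advantage over a blind policy is knowledge of the node ages.

We consider the metrics $\Delta_{\rm AVG}(t)=\frac1K\sum_k\Delta_k(t)$ and $\Delta_{\rm MAX}(t)=\max_k\Delta_k(t)$. For either one, the cost of a policy is

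$$\limsup_{H\to\infty}\frac1H\,E\sum_{t<H}\Delta(t).$$

Let $J^{\rm aw}$ and $J^{\rm bl}$ be the infima over aware and blind policies. Both are at least $p$. Both are finite, since fetching whenever possible has finite cost. The *price of ignoring the node ages* is

$$R=J^{\rm bl}/J^{\rm aw}\ge1,$$

written $R_{\rm AVG}$ or $R_{\rm MAX}$ according to the metric.

### B. The Single-Version Problem

A version is *born at time* $s$ if $z(s-1)=1$. A device *holds* it if the device stores this version or a later one. Let $T_{s,k}$ be the number of slots until node $k$ holds it, and let $T_{s,\rm MAX}=\max_kT_{s,k}$. Write $u\wedge v=\min\{u,v\}$. The versions missing at a node are always the most recent ones, so

$$\sum_{t<H}\Delta_i(t)=\sum_{s=1}^{H-1}z(s-1)\,\big(T_{s,i}\wedge(H-s)\big),\qquad i\in\{1,\dots,K,{\rm MAX}\}.\tag{1}$$

This leads us to study one version, born at time $0$, with no energy constraint. Its set of holders $U(t)$ starts empty. Holders pass it on through requests and active links. A fetch at request $(j,k)$ adds $j$ and $k$ to the holders. Define $T_k$ and $T_{\rm MAX}$ as above.

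**Definition.** *A procedure is a causal, possibly randomized, rule for fetching in the single-version problem. An aware procedure observes requests and gossip, and a blind procedure observes only requests. The delay $x$ is $\frac1K\sum_kET_k$ or $ET_{\rm MAX}$, according to the metric. The expense $y$ is the expected number of fetches.*

Given a birth at $s$, the actions of a policy from slot $s$ onward form a procedure of the same type. The earlier history and the source and energy processes serve as its private randomness.

## III. Analytical Results

We begin with one aggregator. The next statement extends the conclusion of [1, Theorem 1] to arbitrary topologies and to the stalest node.

**Proposition 1.** *If $m=1$, then $R_{\rm AVG}=R_{\rm MAX}=1$ for every system.*

*Proof:* See Appendix A. ∎

The following lemma transfers bounds from procedures to policies.

**Lemma 1.** *Fix a network and a metric.*

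*(a) Suppose that a procedure has finite delay $x$ and expense $y$, and that $\theta\in(0,1]$ satisfies $\theta py<\beta$. Then the optimal cost $J$ over policies of the same type satisfies*

$$\limsup_{B\to\infty}J\le px+\frac{1-\theta}{\theta}.$$

*(b) Let $\mu,L>0$, and suppose that every blind procedure satisfies $x+\mu y\ge L$. Suppose also that an aware procedure has delay at most $x_0<\infty$ and expense $y_0<\infty$. Then for every $\eta>0$ there are $p$ and $\beta$ such that, for all sufficiently large $B$,*

$$R\ge\frac{L-\mu y_0}{x_0}-\eta .$$

*Proof:* See Appendix B. ∎

**Theorem 1.** *Every system satisfies $R_{\rm AVG}\le2$. Conversely, for every $\eta>0$ there are $p$, $\beta$, and a two-node ring with one aggregator per node such that $R_{\rm AVG}\ge2-\eta$ and $R_{\rm MAX}\ge2-\eta$ for all sufficiently large $B$.*

*Proof:* See Appendix A for the upper bound and Appendix C for the example. ∎

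In the example, a slow link occasionally makes a fetch unnecessary. A blind controller has to save the same energy without knowing when this has happened. Its omissions are rare, but each one causes a long delay.

For the stalest node, such rare opportunities accumulate over exponentially many subsets of aggregators. Put $S_m=\binom m{\lfloor m/2\rfloor}$, and let $\binom n{-1}=0$.

**Theorem 2.** *Every system satisfies $R_{\rm MAX}\le\min\{K,\ 2^{m-1}+1\}$. Conversely, let $m\ge3$, $1\le c\le m-2$, and $\eta>0$. There are $p$, $\beta$, and a network with $m$ aggregators and $K=1+\binom mc+\binom{m-1}{c-2}$ nodes such that, for all sufficiently large $B$,*

$$R_{\rm MAX}\ge\binom mc-\eta .$$

*Proof:* See Appendix A for the upper bound and Appendix D for the construction. ∎

The choice $c=1$ gives $R_{\rm MAX}\ge K-1-\eta$ for every $K\ge4$. The choice $c=\lfloor m/2\rfloor$ gives $R_{\rm MAX}\ge S_m-\eta$. With large batteries, no network does much worse.

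**Theorem 3.** *For every fixed network with $m$ aggregators and every fixed $p$ and $\beta$,*

$$\limsup_{B\to\infty}R_{\rm MAX}\le S_m+3m .$$

*Proof:* See Appendix E. ∎

Together, these results show that for every $m\ge1$,

$$S_m\ \le\ \sup\ \limsup_{B\to\infty}R_{\rm MAX}\ \le\ S_m+3m,$$

where the supremum is over networks with $m$ aggregators and over $p$ and $\beta$. This supremum is asymptotic to $2^m\sqrt{2/(\pi m)}$.

## IV. Numerical Results

The table evaluates the proved bounds on the worst-case value of $R_{\rm MAX}$. No simulation is involved.

| $m$ | Lower bound | Upper bound, $B\to\infty$ | Upper bound, every $B$ |
|---|---|---|---|
| 1 | 1 | 1 | 1 |
| 2 | 2 | 3 | 3 |
| 5 | 10 | 17 | 17 |
| 10 | 252 | 282 | 513 |
| 20 | 184,756 | 184,816 | 524,289 |

In all these cases $R_{\rm AVG}\le2$. The lower bounds describe extreme systems. They use a slowly changing source, widely separated probabilities, and a carefully chosen ratio $\beta/p$.

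## V. Conclusion

The optimal policy of [1] can ignore the node ages because there is only one cache. With several caches, the best general guarantee for the average Version AoI is a factor of $2$. For the stalest node, the worst-case factor is exponential in the number of caches, and it is $S_m+O(m)$ in the large-battery limit. Over all battery sizes, our bounds for the stalest node still differ by a factor of order $\sqrt m$. We leave this gap open.

## References

[1] E. Delfani and N. Pappas, "Version age-optimal cached status updates in a gossiping network with energy harvesting sensor," arXiv:2311.01909, 2023.

[2] R. D. Yates, "The age of gossip in networks," in *IEEE ISIT*, 2021.

[3] B. Buyukates, M. Bastopcu, and S. Ulukus, "Version age of information in clustered gossip networks," *IEEE J. Sel. Areas Inf. Theory*, vol. 3, no. 1, 2022.

[4] E. Delfani and N. Pappas, "From timestamps to versions: Version AoI in single- and multi-hop networks," arXiv:2507.23433, 2025.

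[5] I. Hasan and A. Arafa, "Transmit or idle: Efficient AoI optimal transmission policy for gossiping receivers," arXiv:2602.12264, 2026.

[6] I. Hasan and A. Arafa, "Optimal sampling and transmission policy for information freshness in gossip networks," arXiv:2611.10952, 2026.

[7] A. Gupta, V. Nagarajan, and S. Singla, "Algorithms and adaptivity gaps for stochastic probing," in *ACM-SIAM SODA*, 2016.

[8] D. Bradac, S. Singla, and G. Zuzic, "(Near) optimal adaptivity gaps for stochastic multi-value probing," arXiv:1902.01461, 2019.

[9] D. Golovin and A. Krause, "Adaptive submodularity: Theory and applications in active learning and stochastic optimization," arXiv:1003.3967, 2010.

[10] W. Chen and B. Peng, "On adaptivity gaps of influence maximization under the independent cascade model with full adoption feedback," arXiv:1907.01707, 2019.

[11] G. de Azevedo and U. Hennebelle, "Adaptivity gaps for influence maximization: Percolation and depletion," arXiv:2611.39973, 2026.

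[12] D. Aldous, "Weak concentration for first passage percolation times on graphs and general increasing set-valued processes," *ALEA*, vol. 13, 2016.

[13] X. Wu, J. Yang, and J. Wu, "Optimal status update for age of information minimization with an energy harvesting source," *IEEE Trans. Green Commun. Netw.*, vol. 2, no. 1, 2018.

[14] R. M. Loynes, "The stability of a queue with non-independent inter-arrival and service times," *Proc. Cambridge Philos. Soc.*, vol. 58, 1962.

## Appendix A. Proof of Proposition 1 and of the Upper Bounds in Theorems 1 and 2

The *free spread* from a set $A$ of devices starts with holders $A$ and uses no fetches. Let $D_k(A)\le\infty$ be the time at which it reaches node $k$, and let $D_{\rm MAX}(A)=\max_kD_k(A)$. Put

$$F_i^h(A)=E[D_i(A)\wedge h],\qquad F(A)=ED_{\rm MAX}(A).$$

These functions are nonincreasing in $A$.

For a procedure, let $\mathcal F_t$ contain its private randomness and all requests and gossip before slot $t$. Let $A(t)\subseteq U(t)$ be the set of devices that took part in a fetch before time $t$, and let $Y(t)$ be the set of aggregators in $A(t)$. Let $\sigma$ be the time at which the slot of the first fetch ends, and let $(j_1,k_1)$ be the request in that slot. Then $U(\sigma)=\{j_1,k_1\}$.

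**Lemma 2.** *For every procedure and every finite $h$,*

$$E\big[F_k^h(A(\tau));\,T_k\le h\big]\le E\tau\qquad\text{for }\tau=T_k\wedge h,\tag{2}$$

$$E\big[F_{\rm MAX}^h(A(\tau));\,T_{\rm MAX}\le h\big]\le(K-1)E\tau\qquad\text{for }\tau=T_{\rm MAX}\wedge h.\tag{3}$$

*Proof:* Under common requests and gossip, $D_k(A\cup X)=D_k(A)\wedge D_k(X)$. For numbers $u\ge v$ we have $u\wedge w-v\wedge w\le u-v$. Hence, for all $A\subseteq U$ and all $X$,

$$F_k^h(A\cup X)-F_k^h(U\cup X)\le F_k^h(A)-F_k^h(U).\tag{4}$$

Define

$$\Phi_k(t)=F_k^h(A(t))-F_k^h(U(t))\ge0,$$

so that $\Phi_k(0)=0$. Let $U'$ be the result of one slot of free spread from $U(t)$, using the request and gossip of slot $t$. Let $X$ be the pair of devices involved in a fetch in that slot, or the empty set if there is none. Then $A(t+1)=A(t)\cup X$ and $U(t+1)=U'\cup X$. By (4), whatever the action,

$$\Phi_k(t+1)\le F_k^h(A(t))-F_k^h(U').$$

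The Markov property of the free spread gives $F_k^h(U(t))\le1+E[F_k^h(U')\mid\mathcal F_t]$. Therefore

$$E[\Phi_k(t+1)-\Phi_k(t)\mid\mathcal F_t]\le1 .$$

Optional stopping gives $E\Phi_k(\tau)\le E\tau$. Once $k\in U(\tau)$, we have $\Phi_k(\tau)=F_k^h(A(\tau))$. This proves (2).

If $U(t)=\emptyset$, then $U(t+1)=A(t+1)$ and every $\Phi_k(t+1)$ is zero. Otherwise $A(t)$ contains some node $k$, and for that node $\Phi_k(t)=\Phi_k(t+1)=0$. Thus $\sum_k\Phi_k$ has drift at most $K-1$. Optional stopping and $F^h_{\rm MAX}\le\sum_kF_k^h$ give (3). ∎

**Lemma 3.** *Let $h\le\infty$ and $\tau=T_{\rm MAX}\wedge h$, with $E\tau<\infty$. On $\{\sigma\le h\}$, every set $C$ of aggregators containing $j_1$ satisfies*

$$F(C\cup\{k_1\})\;P\big(T_{\rm MAX}\le h,\ Y(\tau)\subseteq C\mid\mathcal F_\sigma\big)\le E[\tau-\sigma\mid\mathcal F_\sigma],$$

*with the convention $\infty\cdot0=0$.*

*Proof:* Condition on $\mathcal F_\sigma$, and call the event in the statement $\mathcal E$. At time $\sigma$, start a free spread from $C\cup\{k_1\}$ with the same requests and gossip. It contains $U(t)$ as long as $Y(t)\subseteq C$. On $\mathcal E$, it has therefore reached all nodes by time $\tau$. Off $\mathcal E$, it still contains its initial set at time $\tau$.

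For finite $g$, let $f=F^g_{\rm MAX}(C\cup\{k_1\})$. The strong Markov property and monotonicity give

$$f\le E[\tau-\sigma]+(1-P(\mathcal E))f.$$

Rearrange and let $g\to\infty$. ∎

On $\{T_{\rm MAX}\le h\}$, the set $A(\tau)$ contains $Y(\tau)\cup\{k_1\}$. Summing Lemma 3 over the $2^{m-1}$ possible values of $Y(\tau)$ gives

$$E\big[F^h_{\rm MAX}(A(\tau));\,T_{\rm MAX}\le h\big]\le2^{m-1}E\tau.\tag{5}$$

**The blind policy.** Given an aware policy $\pi$, generate an independent copy of the gossip process. Run $\pi$ on a virtual system driven by this copy and by the true source, energy, and request processes. Take the same actions in the real system.

This policy is blind. It is feasible because the two batteries coincide. The virtual system has the law of the system controlled by $\pi$.

Condition on a birth at $s$. Let $T_i$ and $\widetilde T_i$ be the virtual and real delays of this version, and put $h=H-s$ and $\tau=T_i\wedge h$. After $\tau$ slots, the devices in $A(\tau)$ hold the version in the real system too. Later requests and real gossip are independent of the past, and later fetches only add holders. Hence

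$$E[\widetilde T_i\wedge h]\le E\tau+E\big[F_i^h(A(\tau));\,T_i\le h\big].\tag{6}$$

For a single node, (2) bounds the right side by $2E\tau$. For $i={\rm MAX}$, (3) and (5) bound it by $\min\{K,2^{m-1}+1\}E\tau$. Summing over $s$ in (1), and averaging over the nodes for the first metric, proves both upper bounds.

If $m=1$, the aggregator holds the version from time $\sigma$ onward, so later fetches do not affect its spread. The real and virtual systems both continue as free spreads from $\{j_1,k_1\}$. Thus $\widetilde T_i$ and $T_i$ have the same law, and (1) proves Proposition 1. ∎

## Appendix B. Proof of Lemma 1

**Part (a).** We follow a fixed schedule of demands whenever energy permits, in the spirit of the best-effort policies of [13].

Fix $h$ large enough that the procedure reaches all nodes within $h$ slots with positive probability. Mark each version independently with probability $\theta$. At each marked birth, start a new copy of the procedure and run it for $h$ slots. Each copy decides as if its own fetches were the only ones and were all carried out. A slot has a *demand* if some copy asks for a fetch. The policy fetches whenever there is a demand and the battery is not empty.

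First suppose that all demands are met. Fix $i\in\{1,\dots,K,{\rm MAX}\}$, and let $\phi=P(T_i>h)$ for the procedure. A version waits on average $(1-\theta)/(\theta p)$ slots for the first marked birth at or after its own. The copy started then delivers it in $T_i$ slots, unless $T_i>h$. In that case, consider the next marked birth after the copy expires, and repeat. These attempts use disjoint slots, so the mean delay of the version is at most

$$\frac{1-\theta}{\theta p}+\frac{ET_i+\phi/(\theta p)}{1-\phi}.\tag{7}$$

Now restore the battery. The deficit $w(t)=B-b(t)$ satisfies

$$w(t+1)\le\big(w(t)+\mathbf 1\{\text{demand in slot }t\}-e(t)\big)^+ .$$

Extending the driving processes to negative times only adds demands. It also makes the demands stationary and ergodic, with mean at most $\theta py<\beta$. Iterating the recursion, as in [14], bounds $w(t)$ by a supremum of backward partial sums. This supremum is finite almost surely by the ergodic theorem, and its law depends on neither $t$ nor $B$. Hence $\sup_tP(b(t)=0)\to0$ as $B\to\infty$.

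It follows that, for each fixed $u$, the probability that a version's delay exceeds $u$ converges to its value when all demands are met. The convergence is uniform in the birth time.

To pass to means, let $B\ge h$. Since $y\ge1$, we have $\theta p<1$. From any time, consider the following sequence of events:

1. The next $2h$ slots each bring energy and no marked birth. All copies then expire, and the battery reaches at least $h$.
2. A marked version is born, and its copy reaches all nodes within $h$ slots. The battery cannot run out before these slots end.

This sequence delivers all earlier versions. Its conditional probability has a positive lower bound that depends on neither the past nor $B$. The delays therefore have geometric tails, uniformly in $B$ and in the birth time.

Consequently, (7) bounds the mean delay as $B\to\infty$, uniformly in the birth time. Apply (1), and then let $h\to\infty$, so that $\phi\to0$.

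**Part (b).** For a blind procedure, let $x_h$ be its delay with every $T_k$ replaced by $T_k\wedge h$. Let $y_h$ be its expense in the first $h$ slots. We claim that

$$x_h+\mu y_h\ge\frac{L}{1+M/h},\tag{8}$$

where $M$ depends only on the network and $\mu$.

Modify the procedure after time $h$. If $F(Y(h))<\infty$, make no more fetches. Otherwise, let every remaining aggregator fetch at its next request. In the second case some node is unreachable from $Y(h)$, so $T_{\rm MAX}>h$.

The modified procedure is blind. It incurs delay or expense after time $h$ only on $\{T_{\rm MAX}>h\}$. On that event, the conditional mean of the additional delay, plus $\mu$ times the additional expense, is at most a constant $M'$. Since $P(T_{\rm MAX}>h)\le Kx_h/h$, the hypothesis gives

$$L\le x_h+\mu y_h+M'Kx_h/h.$$

This proves (8).

Now consider any blind policy and any $B$. Call $s$ *isolated* if a version is born at $s$ and none is born at $s+1,\dots,s+h-1$. This event has probability $p(1-p)^{h-1}$ and concerns only the source. Given it, the actions from slot $s$ onward form a blind procedure.

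The windows $[s,s+h)$ of isolated times are disjoint. Hence (8) gives

$$E\sum_{t<H+h}\big(\Delta(t)+\mu a(t)\big)\ge Hp(1-p)^{h-1}\frac{L}{1+M/h}.$$

The expected number of fetches in these slots is at most $B+\beta(H+h)$. With $\beta=\kappa p$, it follows that

$$\frac{J^{\rm bl}}p\ge\frac{(1-p)^{h-1}L}{1+M/h}-\mu\kappa .$$

If $\kappa>y_0$, part (a) with $\theta=1$ gives $\limsup_{B\to\infty}J^{\rm aw}/p\le x_0$. Choose $\kappa$ close to $y_0$, then $h$ large, and then $p$ small. ∎

## Appendix C. Proof of the Lower Bound in Theorem 1

Take two nodes and two aggregators, with

$$q_{11}=\tfrac12,\qquad q_{22}=\delta\le\tfrac12,\qquad q_{12}=q_{21}=0,\qquad\lambda_{12}=\lambda_{21}=\varepsilon\in(0,1).$$

Let $N$ and $G$ be independent geometric variables on $\{1,2,\dots\}$, with means $1/\delta$ and $1/\varepsilon$.

**An aware procedure.** Fetch at the first request of node 1. At the next request of node 2 after that, fetch only if node 2 lacks the version. Then $ET_1=2$ and $ET_2=ET_{\rm MAX}\le2+1/\delta$. The expense is

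$$y_0=1+E(1-\varepsilon)^{N-1}=2-\rho,\qquad\rho=\frac{\varepsilon(1-\delta)}{\delta+\varepsilon-\delta\varepsilon}.$$

**Blind procedures.** Put $\mu=\varepsilon^{-1}-\varepsilon^{-1/2}$. Condition on all requests and on the private randomness. This fixes the fetches and leaves the law of the gossip unchanged. There are three cases.

- No aggregator fetches. Then the delay is infinite.
- Exactly one aggregator fetches. Then the other node must wait for a link, so the conditional mean of $T_{\rm MAX}$ is at least $1/\varepsilon=\mu+\varepsilon^{-1/2}$.
- Both aggregators fetch. Then node 2 must still wait for its first request or for the first activation of its incoming link.

Every blind procedure therefore satisfies

$$ET_{\rm MAX}+\mu y\ \ge\ L:=2\mu+E\Big[E[N\wedge G\mid N]\wedge\varepsilon^{-1/2}\Big].$$

As $\varepsilon\to0$, dominated convergence gives $L-2\mu\to1/\delta$, and $\mu\rho\to(1-\delta)/\delta$. Hence

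$$L-\mu y_0\to\frac{2-\delta}{\delta}.$$

For the stalest node, apply Lemma 1(b) with $x_0=2+1/\delta$. The resulting bound tends to $(2-\delta)/(1+2\delta)$.

For the average, $(T_1+T_2)/2\ge T_{\rm MAX}/2$. We may therefore apply Lemma 1(b) with $\mu/2$, $L/2$, and $x_0=(4+1/\delta)/2$. The resulting bound tends to $(2-\delta)/(1+4\delta)$.

The same $\kappa$, $h$, and $p$ can be used in both applications. Letting $\delta\to0$ completes the proof. ∎

## Appendix D. Proof of the Lower Bound in Theorem 2

**The network.** Put $n=m-1$ and $[n]=\{1,\dots,n\}$, and number the aggregators $0,1,\dots,n$. A hub node $u$ is served only by aggregator $0$. For each $C\subseteq[n]$ with $|C|\in\{c,c-1,c-2\}$, there is a node $v_C$, served by exactly the aggregators in $[n]\setminus C$. This set is nonempty because $c\le n-1$.

Every served pair has request probability $1/(mK)$. The only links lead from $u$ to the nodes $v_C$, with probabilities

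$$\lambda_{u,v_C}=\begin{cases}\delta,&|C|=c,\\ \varepsilon,&|C|=c-1,\\ 0,&|C|=c-2,\end{cases}\qquad 0<\varepsilon\le\delta/2 .$$

A set $C\subseteq[n]$ of aggregators fails to serve $v_{C'}$ exactly when $C\subseteq C'$.

Let $Q$ be the mean time until every served pair has made a request. It depends on neither $\delta$ nor $\varepsilon$.

**Blind procedures.** Put $\mu=1/\varepsilon-1/\delta\ge1/\delta$ and $L=1/\delta+\mu(c+1)$. Condition on all requests and on the private randomness. Aggregator $0$ must fetch, or the delay is infinite. Let $C$ be the set of other aggregators that ever fetch. We bound the conditional mean of $T_{\rm MAX}$ plus $\mu$ times the number of fetches.

- If $|C|\ge c+1$, it is at least $\mu(c+2)\ge L$.
- If $|C|=c$, node $v_C$ must wait for its link. It is then at least $1/\delta+\mu(c+1)=L$.
- If $|C|=c-1$, it is likewise at least $1/\varepsilon+\mu c=L$.
- If $|C|\le c-2$, it is infinite, since a node $v_{C'}$ with $C'\supseteq C$ and $|C'|=c-2$ is never reached.

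Thus $x+\mu y\ge L$ for every blind procedure.

**An aware procedure.** Use three steps.

1. Fetch at the first request of $u$.
2. Wait until gossip first delivers the version to some node $v_C$. If several nodes receive it in that slot, choose one with the smallest $|C|$.
3. Let each aggregator in $C$ fetch at its next request.

Put $n_1=\binom nc$ and $n_2=\binom n{c-1}$, and let

$$\alpha=1-(1-\delta)^{n_1},\qquad\alpha'=1-(1-\varepsilon)^{n_2}.$$

Step 2 lasts at most $1/\alpha$ slots on average. It selects a set of size $c-1$ with probability $\rho=\alpha'/(\alpha+\alpha'-\alpha\alpha')$.

If $|C|=c$, the aggregators in $C$ serve every node except $u$ and $v_C$, and these two already hold the version. If $|C|=c-1$, they also miss at most $n$ nodes indexed by sets of size $c$. Each of these is reached through its link in mean time $1/\delta$. We may therefore take

$$x_0=2Q+\frac1\alpha+\frac{\rho n}\delta,\qquad y_0=c+1-\rho .$$

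As $\varepsilon\to0$, we have $\rho\to0$ and $\mu\rho\to n_2/\alpha$. Hence

$$\frac{L-\mu y_0}{x_0}=\frac{1/\delta+\mu\rho}{x_0}\ \longrightarrow\ \frac{\alpha/\delta+n_2}{1+2Q\alpha}.$$

As $\delta\to0$, the right side tends to $n_1+n_2=\binom mc$. Lemma 1(b) completes the proof. ∎

*Remark.* With more nodes, the same bound holds when each node is served by only one aggregator. Replace $v_C$ by one node for each aggregator in $[n]\setminus C$. Join these nodes by links of probability one in both directions, and direct the link from $u$ to one of them. The blind bound is unchanged. The aware bound gains one slot, and $Q$ remains independent of $\delta$ and $\varepsilon$.

## Appendix E. Proof of Theorem 3

Throughout this appendix, the metric is that of the stalest node. Inequality (5) sums over sets of aggregators of all sizes. The next lemma shows that two consecutive sizes suffice when only the mean expense must be preserved.

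**Lemma 4.** *For every aware procedure with finite delay $x$ and expense $y$, there is a blind procedure with delay at most $S_mx$ and expense at most $y$.*

*Proof:* Run the aware procedure on the true requests and on simulated gossip until time $\sigma$. Nobody holds the version before the first fetch, so the true holders at time $\sigma$ are $\{j_1,k_1\}$.

Condition on the simulated history $\mathcal F_\sigma$, which the blind procedure knows. Identify the other $n=m-1$ aggregators with $[n]$. For the continuation of the aware procedure, put

$$Y=Y(T_{\rm MAX})\setminus\{j_1\},\qquad d=E[T_{\rm MAX}-\sigma],\qquad\nu=E|Y|.$$

Write $f(C)=F(C\cup\{j_1,k_1\})$. Lemma 3 gives

$$f(C)\,P(Y\subseteq C)\le d\qquad\text{for all }C\subseteq[n].\tag{9}$$

We construct a random set $Z\subseteq[n]$ with $E|Z|=\nu$ and $Ef(Z)\le S_md$. If $\nu=n$, take $Z=[n]$. Otherwise write $\nu=c+\gamma$, with $c\le n-1$ an integer and $0\le\gamma<1$. Define

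$$W_r=\sum_{|C|=r}P(Y\subseteq C).$$

For $i\le r\le n-1$, a set of size $i$ lies in $\binom{n-i}{r-i}\ge r+1-i$ sets of size $r$. For $i>r$, it lies in none, and $r+1-i\le0$. Thus $W_r\ge r+1-\nu$ for $r\le n-1$. Also, $W_n=1$. In particular,

$$W_c\ge1-\gamma,\qquad W_{c+1}\ge1.$$

By averaging and (9), there are sets $C_0$ and $C_1$, of sizes $c$ and $c+1$, with

$$f(C_0)\le\binom nc\frac d{1-\gamma},\qquad f(C_1)\le\binom n{c+1}d .$$

Take $Z=C_0$ with probability $1-\gamma$, and $Z=C_1$ otherwise. Then $E|Z|=\nu$ and

$$Ef(Z)\le\left[\binom nc+\binom n{c+1}\right]d=\binom m{c+1}d\le S_md .$$

After time $\sigma$, let each aggregator in $Z$ fetch at its next request. An aggregator transmits only on request, so the nodes are reached exactly as in the free spread from $Z\cup\{j_1,k_1\}$. Removing the conditioning, the expense is at most $y$, and the delay is at most $E\sigma+S_mE[T_{\rm MAX}-\sigma]\le S_mx$. ∎

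Now fix a battery size $B_0$ and an aware policy $\pi$ for it, with finite cost $J$.

**Step 1: $p/\beta\le2J+1$.** Suppose that $N$ fetches occur before time $H$. Group the source changes in these slots by the number of fetches made up to and including their slot. Let the group sizes be $\ell_0,\dots,\ell_N$. If the $i$th change of a group occurs in slot $t$, then $\Delta_{\rm MAX}(t)\ge i-1$. Therefore

$$\sum_r\frac{\ell_r(\ell_r-1)}2\le\sum_{t<H}z(t)\Delta_{\rm MAX}(t).$$

The variable $z(t)$ is independent of $\Delta_{\rm MAX}(t)$. By the Cauchy–Schwarz inequality,

$$(pH)^2\le E[N+1]\;E\sum_r\ell_r^2\le(B_0+\beta H+1)\Big(pH+2p\sum_{t<H}E\Delta_{\rm MAX}(t)\Big).$$

Divide by $pH^2$ and let $H\to\infty$.

**Step 2: extracting a procedure.** Fix $h$. For a version born at $s$, let $\tau_s=T_{s,\rm MAX}\wedge h$. Let $n_s$ be the number of distinct aggregators that fetch in the window $[s,s+\tau_s)$. Let $\bar\tau$ and $\bar n$ be the means of these variables given a birth at $s$, averaged over $s=1,\dots,H$. By (1), as $H\to\infty$,

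$$\bar\tau\le J/p+o(1).$$

The windows that contain no second birth are disjoint. Together they use at most $B_0+\beta(H+h)$ fetches in expectation. The event $\{\tau_s>t-s\}$ is independent of $z(t)$, so a window contains a second birth with probability at most $pE\tau_s$. Since $n_s\le m$,

$$\bar n\le\frac\beta p+mp\bar\tau+o(1)\le\frac\beta p+mJ+o(1).$$

Define an aware procedure as follows. Draw $s$ uniformly from $\{1,\dots,H\}$. Privately generate the history up to $s$, conditioned on a birth at $s$, together with the later source and energy processes. Follow $\pi$ for $\tau_s$ slots, omitting repeated fetches by the same aggregator. These omissions do not change the holders of the version. If some node still lacks it after $h$ slots, let each remaining aggregator fetch at its next request.

The last step is needed with probability at most $\bar\tau/h$. It adds at most $m$ fetches and a mean delay bounded by a constant of the network. For any $\eta>0$, taking $h$ and then $H$ large thus gives an aware procedure with

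$$x\le\frac Jp+\eta,\qquad y\le\bar y:=\min\Big\{m,\ \frac\beta p+mJ+\eta\Big\}.$$

**Step 3: returning to policies.** Apply Lemma 4, and then Lemma 1(a) with $\theta$ increasing to $\min\{1,\beta/(p\bar y)\}$. In this limit,

$$\frac{1-\theta}\theta\ \to\ \Big(\frac{p\bar y}\beta-1\Big)^+\le\frac p\beta\min\{m,\ mJ+\eta\}.$$

Letting $\eta\to0$ and using Step 1, we obtain

$$\limsup_{B\to\infty}J^{\rm bl}\le S_mJ+m(2J+1)\min\{1,J\}\le(S_m+3m)J .$$

This holds for every $B_0$ and every $\pi$ of finite cost. Hence $\limsup_{B\to\infty}J^{\rm bl}\le(S_m+3m)\inf_BJ^{\rm aw}$. Since $\inf_BJ^{\rm aw}\ge p>0$, the theorem follows. ∎
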